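\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{exa}{Example}

\title{\LARGE \bf
Green Routing Game: A Short Proof of Essential Uniqueness\\ under Common Cost-Free Intervals
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the uniqueness theorem of Sasahara, D\'an, Amin, and Sandberg for the green routing game on parallel routes: if the players have identical delay costs that are smooth, convex, zero up to a threshold, and strictly increasing beyond it, then each player pays the same cost at all Nash equilibria.
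We compare two equilibria by their flows in excess of the thresholds.
One chain of inequalities shows that these excess flows agree, and a second shows that the costs agree.
No Lagrange multipliers are used, and uncongested routes need no separate treatment.
The same proof covers player-specific delay costs of this shape that are only once differentiable, provided that the players share the thresholds.
\end{abstract}

\section{INTRODUCTION}

A freight operator that replaces internal combustion engine vehicles (ICEVs) with electric vehicles (EVs) saves on pollution charges, but must queue with its competitors at charging stations.
Sasahara, D\'an, Amin, and Sandberg~\cite{SDAS22} modeled this trade-off as the \emph{green routing game}.
Their main result~\cite[Theorem~1]{SDAS22} states that, when the operators face identical delay costs, the Nash equilibria (NE) are essentially unique: they all yield the same costs.
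A regulator can then evaluate a pollution charge without knowing which equilibrium will be played.

Earlier uniqueness results rely on strict monotonicity.
Orda, Rom, and Shimkin~\cite{ORS93} treated parallel links by comparing the Lagrange multipliers of two NE, and Jacquot et al.~\cite{JBGO18} added bounds on individual flows.
Harks and Timmermans~\cite{HT18} used an exchange argument for a class of polymatroid action sets, and Harks~\cite{H26} recently covered all polymatroids.
These theorems do not apply to the green routing game, where the unit cost of ICEVs is constant and the delay costs vanish up to a threshold.
Indeed, their conclusion fails, since not even the aggregated flows need be unique.

The proof in~\cite{SDAS22}, which is the only one we know,\footnote{A journal article on the model appeared later~\cite{SDAS25}. We have not had access to its full text, so our comparisons refer to~\cite{SDAS22}.} therefore has four stages.
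It first disposes of equilibria with an uncongested route.
For the others it derives six implications between multipliers and flows, partitions both the routes and the players to identify the aggregated flows, and ends with a case analysis on the multipliers.

This paper replaces the four stages with two chains of inequalities.
The key is to work with the \emph{excess flow} of a route, the part of its aggregated flow above the threshold.
This quantity is the same at all NE, congested or not, and it determines both the value and the slope of the delay cost.
Equal values and slopes force equal costs, even when the flows differ.
Both tools that we use are known.
The first chain is the exchange argument of~\cite[Sec.~4]{HT18} and~\cite[Theorem~4.1]{H26}, with excess flows in place of aggregated flows.
The second is the usual comparison of two minimizers of a convex quadratic program; see, e.g.,~\cite{M88}.
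Our contribution is to observe that, in terms of excess flows, these two steps prove the whole theorem.
Both are carried out in full below.
The algorithmic part of~\cite{SDAS22} is not considered.

Sec.~\ref{sec:model} recalls the game.
Sec.~\ref{sec:ana} motivates the condition on the thresholds and proves the theorem.
Sec.~\ref{sec:ex} marks the limits of the result with two examples, and Sec.~\ref{sec:conc} concludes.

\subsection*{Notation}

We write $\bR_+:=[0,\infty)$ and $(t)_+:=\max\{t,0\}$.
Derivatives at $0$ are one-sided.
A hat marks a quantity evaluated at the flow profile $\hat{x}$ instead of $x$.

\section{GREEN ROUTING GAME}
\label{sec:model}

We use the model of~\cite{SDAS22}.
There are players $\mc{I}:=\{1,\ldots,N\}$ and parallel EV routes $\mc{R}:=\{1,\ldots,R\}$.
We regard delivery by ICEVs as route $0$ and put $\bar{\mc{R}}:=\{0\}\cup\mc{R}$.
Player $i$ splits a demand $D^i\geq0$ by choosing $x^i$ from
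\[
 \textstyle
 \mc{X}^i:=\{x^i\in\bR_+^{R+1}:\sum_{r\in\bar{\mc{R}}}x^i_r=D^i\}.
\]
A flow profile $x=(x^1,\ldots,x^N)$ induces the aggregated flows $X_r:=\sum_{i\in\mc{I}}x^i_r$ and the costs
\[
 \textstyle
 J^i(x):=\sum_{r\in\bar{\mc{R}}}x^i_r\,c^i_r(X_r).
\]
Here $c^i_0\equiv\alpha^i\geq0$ is the unit pollution cost of player $i$.
For $r\in\mc{R}$, the function $c^i_r:\bR_+\to\bR_+$ is her unit delay cost, which has the following shape.

\begin{assum}\label{assum:shape}
For all $i\in\mc{I}$ and $r\in\mc{R}$, there is a threshold $\chi^i_r\geq0$ such that
\begin{itemize}
\item $c^i_r$ vanishes on the \emph{cost-free interval} $[0,\chi^i_r]$,
\item $c^i_r$ is strictly increasing on $[\chi^i_r,\infty)$,
\item $c^i_r$ is convex and differentiable on $\bR_+$.
\end{itemize}
\end{assum}

This is~\cite[Assumption~1]{SDAS22}, except that two continuous derivatives are required there.

\begin{defin}[Essential Uniqueness]
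A flow profile $x$ is a NE if, for each $i\in\mc{I}$, the action $x^i$ minimizes $J^i$ over $\mc{X}^i$ when the other actions are held fixed.
The NE are \emph{essentially unique} if $J^i(x)=J^i(\hat{x})$ for all NE $x,\hat{x}$ and all $i\in\mc{I}$.
\end{defin}

\section{EQUILIBRIUM ANALYSIS}
\label{sec:ana}

\subsection{NE with Different Costs}

As observed in~\cite{SDAS22}, Assumption~\ref{assum:shape} alone does not give essential uniqueness.
A single EV route is enough to see this.

\begin{exa}\label{ex:threshold}
Let $N=2$, $R=1$, $D^1=D^2=1$, $(\alpha^1,\alpha^2)=(0,3)$, $c^1_1(X)=(X-2)_+^3$, and $c^2_1(X)=X$.
Write $(t,u):=(x^1_1,x^2_1)\in[0,1]^2$.
Player~1 always pays zero.
Player~2 pays $3(1-u)+u(t+u)$, which is nonincreasing in $u$ on $[0,1]$.
Hence every $(t,1)$ is a NE, and player~2 pays $1+t$ there.
\end{exa}

In this example a route is free for one player while it is congested for the other.
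It turns out that nothing else has to be excluded.

\subsection{Essential Uniqueness of NE}

\begin{assum}\label{assum:common}
On each route $r\in\mc{R}$ the players have a common threshold $\chi_r:=\chi^1_r=\cdots=\chi^N_r$.
\end{assum}

Since $\chi^i_r$ is the largest zero of $c^i_r$, this follows from the condition $c^1_r=\cdots=c^N_r$ of~\cite[Assumption~2]{SDAS22}.
The next theorem therefore contains~\cite[Theorem~1]{SDAS22}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{assum:shape} and~\ref{assum:common}, the NE are essentially unique.
\end{theorem}

For a flow profile $x$ and $r\in\bar{\mc{R}}$, denote the unit cost, its slope, and the marginal cost $\partial J^i/\partial x^i_r$ by
\[
 p^i_r:=c^i_r(X_r),\quad q^i_r:=(c^i_r)'(X_r),\quad \beta^i_r:=p^i_r+q^i_rx^i_r.
\]
At a NE, the derivative of $J^i$ along the segment from $x^i$ to any other action is nonnegative:
\begin{equation}\label{eq:foc}
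 \textstyle
 \sum_{r\in\bar{\mc{R}}}\beta^i_r(z_r-x^i_r)\geq0,\quad\forall z\in\mc{X}^i.
\end{equation}
Moving the flow $x^i_s$ from route $s$ to route $r$ gives the special case
\begin{equation}\label{eq:used}
 x^i_s>0\ \Longrightarrow\ \beta^i_s\leq\beta^i_r,\quad\forall r,s\in\bar{\mc{R}}.
\end{equation}

Define the \emph{excess flows} by $E_0:=0$ and
\[
 E_r:=(X_r-\chi_r)_+,\quad r\in\mc{R}.
\]
The assumptions enter through the following observation.

\begin{lem}\label{lem:mono}
Let Assumptions~\ref{assum:shape} and~\ref{assum:common} hold, and take any flow profiles $x,\hat{x}$, any $i\in\mc{I}$, and any $r\in\bar{\mc{R}}$.
\begin{itemize}
\item If $E_r\leq\hat{E}_r$, then $p^i_r\leq\hat{p}^i_r$ and $0\leq q^i_r\leq\hat{q}^i_r$.
\item If $E_r<\hat{E}_r$, then $p^i_r<\hat{p}^i_r$.
\end{itemize}
\end{lem}
\begin{proof}
For $r=0$ we always have $(E_0,p^i_0,q^i_0)=(0,\alpha^i,0)$.
For $r\in\mc{R}$, both $c^i_r$ and its derivative are constant on $[0,\chi_r]$, so $p^i_r$ and $q^i_r$ are their values at $\chi_r+E_r$.
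On $[\chi_r,\infty)$ the former is strictly increasing, and the latter is nonnegative and nondecreasing.
\end{proof}

We now prove Theorem~\ref{thm:main}.

\begin{proof}
Let $x$ and $\hat{x}$ be NE.

\emph{The excess flows agree.}
Suppose that $\mc{S}:=\{r:\hat{E}_r>E_r\}$ is nonempty.
Every $r\in\mc{S}$ has $\hat{X}_r>X_r$, so some player $i$ sends more through $\mc{S}$ at $\hat{x}$ than at $x$, and hence less through $\bar{\mc{R}}\setminus\mc{S}$.
Choose $r\in\mc{S}$ with $\hat{x}^i_r>x^i_r$ and $s\in\bar{\mc{R}}\setminus\mc{S}$ with $\hat{x}^i_s<x^i_s$.
Then
\begin{equation}\label{eq:chain1}
 \beta^i_r<\hat{\beta}^i_r\leq\hat{\beta}^i_s\leq\beta^i_s\leq\beta^i_r.
\end{equation}
The first and third inequalities follow from Lemma~\ref{lem:mono}, as $E_r<\hat{E}_r$ and $\hat{E}_s\leq E_s$.
The second and fourth follow from~\eqref{eq:used}, as $\hat{x}^i_r>0$ and $x^i_s>0$.
This contradiction shows that $\mc{S}$ is empty.
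By symmetry $\hat{E}=E$, and Lemma~\ref{lem:mono} gives $\hat{p}=p$ and $\hat{q}=q$.

\emph{The costs agree.}
Fix any player $i$ and put $d:=\hat{x}^i-x^i$, so that $\hat{\beta}^i_r=\beta^i_r+q^i_rd_r$.
Applying~\eqref{eq:foc} at $x$ with $z=\hat{x}^i$ and at $\hat{x}$ with $z=x^i$, we obtain
\begin{equation}\label{eq:chain2}
 0\leq\sum_{r\in\bar{\mc{R}}}\beta^i_rd_r\leq-\sum_{r\in\bar{\mc{R}}}q^i_rd_r^2\leq0.
\end{equation}
Both sums thus vanish, and $q^i_rd_r=0$ for every $r$.
Therefore
\[
 \textstyle
 J^i(\hat{x})-J^i(x)=\sum_{r}p^i_rd_r=\sum_{r}\beta^i_rd_r=0,
\]
as required.
\end{proof}

The proof in~\cite{SDAS22} also shows that the flow profile itself is unique unless all costs are zero.
This alternative, which organizes that proof, is a by-product here.

\begin{cor}\label{cor:dichotomy}
Let Assumptions~\ref{assum:shape} and~\ref{assum:common} hold, and let $x$ be a NE.
If $X_r>\chi_r$ for all $r\in\mc{R}$, then $x$ is the only NE.
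Otherwise every player pays zero at every NE.
\end{cor}
\begin{proof}
In the first case, convexity gives $q^i_rE_r\geq p^i_r>0$ for all $i\in\mc{I}$ and $r\in\mc{R}$.
The equality $q^i_rd_r=0$ above then yields $d_r=0$ on $\mc{R}$, and the demand constraint yields $d_0=0$.
In the second case, take $r\in\mc{R}$ with $X_r\leq\chi_r$.
For each $i$ we have $p^i_r=0$, and $q^i_r=0$ unless $X_r=0$, so $\beta^i_r=0$.
By~\eqref{eq:used}, every route $s$ used by player $i$ has $0\leq p^i_s\leq\beta^i_s\leq0$.
Hence $J^i(x)=0$, and Theorem~\ref{thm:main} extends this to every NE.
\end{proof}

\emph{Remark:}
When the aggregated flows agree, the proofs in~\cite{HT18,H26} select another exchange and derive a contradiction from the positivity of the slopes.
Here the slopes may vanish, and no contradiction is available.
The chain~\eqref{eq:chain2} needs neither a second exchange nor positive slopes.
Likewise, the strict inequality in~\eqref{eq:chain1} comes from the unit cost alone.
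This is why ICEVs, uncongested routes, and the boundary cases $\alpha^i=0$ and $X_r=\chi_r$ require no extra argument in the proof of Theorem~\ref{thm:main}.

\section{EXAMPLES}
\label{sec:ex}

\subsection{Non-Unique Aggregated Flows}

The first half of the proof would be false with $X_r$ in place of $E_r$, even under the assumptions of~\cite{SDAS22}.

\begin{exa}
Let $N=1$, $R=2$, $D^1=\alpha^1=1$, and $c^1_r(X)=(X-1)_+^3$ for $r=1,2$.
For every $t\in[0,1]$, the action $(0,t,1-t)$ costs zero and is thus a NE.
The aggregated flows vary with $t$, whereas the excess flows stay at zero.
\end{exa}

\subsection{Role of Differentiability}

The simulations in~\cite{SDAS22} use delay costs proportional to $(X-\chi^i_r)_+^2$, which have no second derivative at a positive threshold.
Theorem~\ref{thm:main} covers them whenever the thresholds are common.
The first derivative, however, cannot be dispensed with.
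A kink can destroy uniqueness of flows~\cite[Sec.~6]{HT18}, and here it does the same for costs.

\begin{exa}\label{ex:kink}
Let $N=2$ and $R=1$, with $D^i=\alpha^i=1$ and $c^i_1(X)=4(X-1)_+$ for both players.
Take $(x^1_1,x^2_1)=(t,1-t)$ with $t\in[1/4,3/4]$, and consider a player whose EV flow is $u\geq1/4$.
Lowering it by $\epsilon>0$ raises her cost by $\epsilon$.
Raising it by $\epsilon>0$ changes her cost by $4\epsilon(u+\epsilon)-\epsilon>0$.
Each such profile is therefore a NE, although $J^1=1-t$ depends on $t$.
\end{exa}

\section{CONCLUSION}
\label{sec:conc}

The essential uniqueness theorem of~\cite{SDAS22} has been reduced to the two chains~\eqref{eq:chain1} and~\eqref{eq:chain2} by comparing equilibria through their excess flows.
The proof applies to convex, differentiable, player-specific delay costs that vanish up to a common threshold on each route and increase strictly beyond it.
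Examples~\ref{ex:threshold} and~\ref{ex:kink} show that neither the common thresholds nor differentiability can simply be dropped.

\end{document}
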